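# REMOVING BAD LOCAL MINIMA BY FREEZING WEIGHTS: WIDE NEURAL NETWORKS WITH STANDARD SMOOTH ACTIVATIONS AND GENERIC INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural networks with smooth activations can have bad local minima at arbitrarily large width, for a positive measure of data. We identify the cause and remove it. Take a tanh, sigmoid or SoftPlus network of any depth with hidden widths at least $2N$, where $N$ is the number of samples. Freeze one incoming weight of each of $2N$ first-layer neurons, and train all other parameters. For almost all inputs and almost all frozen values, every local minimum is then global, for all labels and all differentiable convex losses.

The same holds for SiLU, Swish, GELU and Mish if $2N(d_2+1)$ weights are frozen, where $d_2$ is the width of the second layer, and each later layer has at least $N$ fewer neurons than the one before. Without freezing, under the same conditions on the inputs and later layers, every bad local minimum has duplicated or constant neurons once the first layer is wide enough. The proofs combine a tangency identity with functional transcendence.

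## 1 INTRODUCTION

Neural networks are trained by local search on a non-convex loss. A long-standing explanation for the success of this method is that a wide network has no bad local minimum, that is, no local minimum other than the global ones. Yu & Chen (1995) stated such a theorem for 2-layer sigmoid networks with at least as many neurons as samples.

That statement is false. Petzka & Sminchisescu (2021) and Ding et al. (2022) found bad local minima in arbitrarily wide sigmoid networks. Anonymous (n.d.), the starting point of this work, used differential algebra to construct them for a positive measure of data in 2-layer and 3-layer networks. That construction covers tanh, sigmoid, SoftPlus, SiLU, Swish, GELU and Mish, which we call the *seven standard activations*.

These examples either copy a neuron many times or use neurons whose output is constant. Are these the only mechanisms, or only the easiest ones to analyze? If they are the only ones, then the hope behind the theorem of Yu and Chen is correct up to a degeneracy that can be designed away.

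We show that, for generic inputs and suitable widths, a bad local minimum requires duplicated or constant neurons in the first layer. Both are prevented by fixing a single number per neuron, such as one weight or the norm of the weight vector. We prove that doing so removes every bad local minimum. Table 1 compares these results with earlier ones.

| Reference | Depth | Activation | Bad local minima | Condition |
|---|---|---|---|---|
| He et al. (2020) | $L$ | piecewise linear | Exist | almost all $(X,Y)$ |
| Ding et al. (2022) | 2 | sigmoid | Exist | positive measure |
| Anonymous (n.d.) | 2, 3 | seven standard | Exist | positive measure |
| Theorem 1 | $L$ | seven standard | Need duplicated or constant neurons | (W1) or (W2), very large $d_1$ |
| Theorem 2(a) | $L$ | tanh, sigmoid, SoftPlus | None | (W1), $2N$ frozen weights |
| Theorem 2(b) | $L$ | seven standard | None | (W2), $2N(d_2+1)$ frozen weights |

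Table 1: The last three rows hold for almost all inputs $X$ and all labels $Y$. Frozen values are generic. Conditions (W1) and (W2) are stated in Section 3.

Our contributions are as follows. Each concerns almost all inputs.

- Under (W1) or (W2), the number of distinct non-constant first-layer neurons at a bad local minimum is bounded independently of the first-layer width, the depth and the labels (Theorem 1). The bound is at least exponential in $N$ in the worst case.
- Under (W1), freezing $2N$ numbers removes all bad local minima at every depth. Under (W2), $2N(d_2+1)$ numbers suffice (Theorem 2). For tanh and scalar inputs, about $N/2$ frozen weights are necessary (Proposition 3).
- Consider a scalar-output 2-layer tanh, sigmoid or SoftPlus network with at least $N-1$ neurons whose norms and biases are frozen at generic values. With weight decay $\lambda$ on the output weights, gradient flow reaches residual $O(\lambda)$ from almost every initialization (Theorem 3).

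Section 4 proves a finiteness theorem for a single neuron. Section 5 applies it to fully trained networks, and Section 6 to networks with frozen weights. Longer proofs are in Appendix A, and the background results we use are in Appendix B.

## 2 RELATED WORKS

### 2.1 Existence of a bad local minimum

Fukumizu & Amari (2000) showed that duplicating a neuron can turn a local minimum of a small network into one of a larger network. Petzka & Sminchisescu (2021) extended this embedding to deep networks, and Ding et al. (2026) analyzed the resulting plateaus. Ding et al. (2022) also built minima from constant neurons. These works go from duplication to a local minimum. Theorem 1 goes in the opposite direction.

### 2.2 Non-existence of a bad local minimum

Under various assumptions, width of order $N$ excludes bad valleys and basins (Venturi et al., 2019; Nguyen, 2019; Li et al., 2022). These results allow non-strict bad local minima. Nguyen & Hein (2017) prove optimality of critical points that satisfy non-degeneracy and rank conditions.

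Other results modify the model. Soudry & Carmon (2016) give piecewise linear neurons independent noise on each sample. Liang et al. (2018) and Kawaguchi & Kaelbling (2020) add a penalized exponential neuron. Closest to our counting argument, Liang et al. (2022) use generic neuron-dependent penalties in networks of squared ReLUs. Lim et al. (2024) proposed freezing weights at random values to break symmetry, and observed better-behaved loss surfaces in experiments. Theorem 2 gives a guarantee for this kind of modification. It needs no extra neuron or penalty, and no rank condition on the trained weights.

We use several known techniques. Perturbing a local minimum without changing its output appears in Laurent & von Brecht (2018) and Petzka & Sminchisescu (2021). The use of open maps follows Nouiehed & Razaviyayn (2018). Identity (3) below is an envelope argument in the spirit of Terracini's lemma.

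## 3 NOTATION AND SETUP

The inputs are the columns $x_1,\dots,x_N$ of $X\in\mathbb R^{d_X\times N}$, with $N\ge2$. An $L$-layer network, $L\ge 2$, with widths $d_1,\dots,d_{L-1}$ and $d_L=d_Y$ computes

$$H_0=X,\qquad Z_l=W_lH_{l-1}+b_l\mathbf 1^T,\qquad H_l=\sigma(Z_l).$$

Its output is $Z_L$ and its loss is $\mathcal R=\ell(Z_L)$. Here $\ell:\mathbb R^{d_Y\times N}\to\mathbb R$ is any differentiable convex function, and the labels are part of $\ell$. We write $\tilde H_l$ for $H_l$ with a row of ones appended.

Put $\tilde x_i=(x_i,1)$. The inputs are in *general position* if any $d_X+1$ or fewer of the $\tilde x_i$ are linearly independent. A first-layer neuron is a vector $u=(w,b)\in\mathbb R^{d_X+1}$, with pre-activations $z_i(u)=u\cdot\tilde x_i$. The set of *non-constant* neurons is $\mathcal U=\{u:w\ne0\}$. For $r\in\mathbb R^N$ define

$$g_r(u)=\sum_{i=1}^N r_i\,\sigma(z_i(u)),\qquad\text{so that}\qquad \nabla g_r(u)=\sum_{i=1}^N r_i\,\sigma'(z_i(u))\,\tilde x_i. \tag{1}$$

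**Definition 1 (Freezing).** Let $\kappa:\mathcal U\to\mathbb R^k$, $k\ge1$, be a polynomial map whose derivative is everywhere surjective. The network is *frozen at* $\xi=(\xi_1,\dots,\xi_m)\in\kappa(\mathcal U)^m$, $m\le d_1$, if the first-layer neuron $u_j$ is restricted to the manifold $\mathcal U_j=\kappa^{-1}(\xi_j)$ for each $j\le m$. All other parameters are free. For a neuron that is not frozen we put $\mathcal U_j=\mathbb R^{d_X+1}$.

Taking $\kappa$ to be one coordinate of $w$ freezes one weight. Taking $\kappa=\|w\|^2$ gives weight normalization with a fixed gain. If $\xi$ is read off from a random initialization with a density, then $\xi$ also has a density. Statements about almost every $\xi$ then hold almost surely.

We assume one of two conditions. The width requirements are empty when $L=2$.

- **(W1)** $\sigma'$ has no zero, and $d_l\ge N-1$ for $2\le l\le L-1$. In this case put $\Delta=N-1$.
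- **(W2)** $d_l\ge d_{l+1}+N$ for $2\le l\le L-1$. In this case put $\Delta=N+2Nd_2$.

"Definable" refers to the Pfaffian closure of the real field (Appendix B.2).

## 4 FINITENESS OF SINGULAR NEURONS

Anonymous (n.d.) assumes that $\sigma$ satisfies no linear differential equation of a certain form. We need a condition of the same kind that involves several arguments at once.

**Assumption 1.** *The function $\sigma$ is real analytic and definable, and has the following property. Let $z_1,\dots,z_n$ be real analytic functions on an interval. If every $\sigma'(z_i)$ is a linear combination of $\sigma(z_1),\dots,\sigma(z_n)$ with coefficients in the field $\mathbb R(z_1,\dots,z_n)$, then all $z_i$ are constant.*

**Assumption 2.** *$\sigma''>0$ at every zero of $\sigma'$.*

Under Assumption 2, $\sigma'$ has at most one zero, since two local minima would have a local maximum between them. We call this zero $z_*$ when it exists.

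**Lemma 1.** *Tanh, sigmoid, SoftPlus, SiLU, Swish (with parameter $\beta>0$), GELU and Mish satisfy Assumptions 1 and 2. For the first three, $\sigma'$ has no zero.*

*Proof.* All seven are analytic and definable, and the last claim is clear. GELU and Assumption 2 are treated in Appendix A.1. Let $z=(z_1,\dots,z_n)$ satisfy the hypothesis of Assumption 1.

*SoftPlus.* Put $h_i=\sigma(z_i)$. By hypothesis, $\sigma'(z_i)=e^{z_i}/(1+e^{z_i})$ lies in $\mathbb C(z,h)$. Hence so do $e^{z_i}$ and $e^{h_i}=1+e^{z_i}$. Corollary 1 in Appendix B.1, applied to the $2n$ functions $z_i,h_i$, shows that they are constant.

*Tanh, sigmoid, SiLU, Swish and Mish.* Each has the form $\sigma(z)=z^pT(e^{cz})$, where $p\in\{0,1\}$, $c>0$, and $T$ is one of

$$\frac{\tau-1}{\tau+1},\qquad \frac{\tau}{1+\tau},\qquad \frac{(1+\tau)^2-1}{(1+\tau)^2+1}.$$

In every case $T(\tau)=T(\infty)+\sum_\alpha c_\alpha/(\tau-\alpha)$ with $\alpha\ne0$ and $c_\alpha\ne0$. Writing $\tau_i=e^{cz_i}$, we have

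$$\sigma'(z_i)=p\,T(\tau_i)+c\,z_i^p\,\tau_iT'(\tau_i). \tag{2}$$

Suppose that some $\tau_i$ is transcendental over $\mathbb C(z)$. Then so is $T(\tau_i)$. Hence there is a valuation $\operatorname{val}$ on $\mathbb C(z,\tau)$, trivial on $\mathbb C(z)$, with $\operatorname{val}T(\tau_i)<0$. Choose $i$ so that $\mu=\operatorname{val}T(\tau_i)$ is smallest. This $z_i$ is not constant.

By the partial fraction expansion, $\operatorname{val}(\tau_i-\alpha)=-\mu>0$ for exactly one pole $\alpha$. Therefore $\operatorname{val}\tau_i=0$ and $\operatorname{val}T'(\tau_i)=2\mu$. Equation (2) gives $\operatorname{val}\sigma'(z_i)=2\mu<\mu$. But every $\mathbb C(z)$-linear combination of the $\sigma(z_k)$ has valuation at least $\mu$, a contradiction.

So all $e^{cz_i}$ are algebraic over $\mathbb C(z)$, and Corollary 1 shows that the $z_i$ are constant. □

**Definition 2.** Let $r\ne0$. A neuron $u$ is *flat for $r$* if $\sigma'(z_i(u))=0$ whenever $r_i\neq0$. Let

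$$\Sigma_X(r)=\{u\in\mathcal U:\ g_r(u)=0,\ \nabla g_r(u)=0,\ u\text{ is not flat for }r\}.$$

The next result is the main tool. Its exceptional set does not depend on $r$, which is why our theorems hold for all labels and depths.

**Proposition 1.** *Under Assumption 1 there is a number $M=M(\sigma,N,d_X)$ with the following property. Almost every $X$ is in general position and satisfies $|\Sigma_X(r)|\le M$ for every $r\ne0$.*

We call such an $X$ *regular*.

*Proof.* We use the facts (O1)–(O4) of Appendix B.2. The sets $\Sigma_X(r)$ form a definable family, so the finite ones have bounded size. It remains to show that the definable set

$$\mathcal B=\{X\text{ in general position}:\ \Sigma_X(r)\text{ is infinite for some }r\neq0\}$$

has empty interior. Suppose that it does not.

Some coordinate projection of an infinite definable set contains an interval. After shrinking $\mathcal B$, we may use the same coordinate for every $X$. Definable choice gives a vector $r(X)$, an interval depending on $X$, and, for each $t$ in this interval, a point

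$$u(X,t)=(w(X,t),b(X,t))\in\Sigma_X(r(X))$$

whose chosen coordinate equals $t$. The set of these pairs $(X,t)$ has full dimension. It therefore contains an open box on which $r$ and $u$ are analytic, the support $S$ of $r$ is constant, and some coordinate $w_s$ has no zero.

Since $u$ is not flat, $\nabla g_r(u)=0$ is a non-trivial linear relation among the $\tilde x_i$, $i\in S$. By general position these vectors span $\mathbb R^{d_X+1}$. So, for fixed $X$, the vector $u$ is a linear function of $(z_i)_{i\in S}$, where $z_i=u\cdot\tilde x_i$.

Fix $i\in S$ and differentiate the identity $\sum_{k\in S} r_k(X)\,\sigma(u(X,t)\cdot\tilde x_k)=0$ with respect to the $s$-th coordinate $x_{is}$ of $x_i$. The term containing $\partial u/\partial x_{is}$ vanishes because $\nabla g_r(u)=0$. What remains is

$$r_i\,w_s\,\sigma'(z_i)=-\sum_{k\in S}\frac{\partial r_k}{\partial x_{is}}\,\sigma(z_k). \tag{3}$$

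Now fix $X$ and let $t$ vary. The numbers $r_i\ne0$ and $\partial r_k/\partial x_{is}$ are constants, and $w_s$ is a non-zero element of $\mathbb R(z_k:k\in S)$. By (3) and Assumption 1, every $z_i$ with $i\in S$ is constant in $t$. Then $u$ is constant, although one of its coordinates equals $t$. This is a contradiction. □

**Remark 1.** The seven activations are Pfaffian functions, and $\Sigma_X(r)$ is empty unless $d_X<N$. The bound of Khovanskii (1991) on the number of components of a Pfaffian zero set then gives $M\le2^{O(N^2)}$.

The constant $M$ cannot be polynomial. Take $\sigma=\tanh$, let $N=d_X+2$ be divisible by 3, and let $\sum_i\nu_i\tilde x_i=0$ with $\nu\neq0$. The vectors $(z_i(u))_i$ fill $\nu^\perp$. Split the indices into triples. On each triple, the Borsuk–Ulam theorem gives $\alpha\ne0$ with $\sum\nu_i\alpha_i=\sum\nu_i\sinh2\alpha_i=0$. Put $r_i=\nu_i\cosh^2\alpha_i$. Choosing $z=\pm\alpha$ separately on each triple gives $2^{N/3}$ solutions of $g_r=0$, $\nabla g_r=0$. At most two of them have $w=0$.

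Flat neurons can form continuous families. They have a direction of negative curvature instead.

**Lemma 2.** *Suppose that Assumption 2 holds and $X$ is in general position. Let $r\perp\mathbf 1$ be non-zero with support $S$, and let $u\in\mathcal U$ be flat for $r$. Then $|S|\le d_X$, and $u$ lies in the affine space*

$$P_S=\{u': z_i(u')=z_*\text{ for all }i\in S\}.$$

*The Hessian of $g_r$ at $u$ takes a negative value on every linear subspace transversal to $P_S$.*

*Proof.* Flatness gives $u\in P_S$. Since $w\ne0$, the points $x_i$, $i\in S$, lie in a hyperplane, so $|S|\le d_X$. The Hessian in direction $\dot u$ is $\sigma''(z_*)\sum_{i\in S}r_i(\dot u\cdot\tilde x_i)^2$. On a transversal subspace, the map $\dot u\mapsto(\dot u\cdot\tilde x_i)_{i\in S}$ is onto $\mathbb R^S$. Some $r_i$ is negative because $r\perp\mathbf 1$. □

## 5 BAD LOCAL MINIMA OF FULLY TRAINED $L$-LAYER NETWORKS

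We first give a criterion that applies with or without freezing.

**Definition 3.** The $j$-th first-layer neuron is *singular for $r$* if $u_j$ is not flat for $r$, and $g_r$ and its derivative along $\mathcal U_j$ both vanish at $u_j$. A set $J$ of first-layer neurons is *$q$-diverse* if, for every non-zero $r\perp\mathbf 1$:

1. at most $q$ neurons of $J$ are singular for $r$;
2. if $j\in J$ and $u_j$ is flat for $r$, then the Hessian of $g_r$ at $u_j$ is negative in some direction tangent to $\mathcal U_j$.

**Proposition 2.** *Let $\sigma$ be analytic and satisfy Assumption 2, and suppose that (W1) or (W2) holds. If the first layer at a local minimum contains a $q$-diverse set $J$ with $|J|\ge q+\Delta$, then $Z_L$ minimizes $\ell$ over $\mathbb R^{d_Y\times N}$.*

*Proof.* We treat (W1) here. The case (W2) is in Appendix A.2.

Let $E_l=\partial\mathcal R/\partial Z_l$ be the back-propagated gradients:

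$$E_L=\nabla\ell(Z_L),\qquad E_l=\sigma'(Z_l)\circ(W_{l+1}^TE_{l+1}),$$

where $\circ$ is the entrywise product. By convexity it suffices to show $E_L=0$, so suppose $E_L\ne0$. At every local minimum,

$$E_{l+1}\tilde H_l^T=0\qquad(1\le l\le L-1). \tag{4}$$

A *silent move at layer $l$* adds $vc^T$ to $[W_{l+1},b_{l+1}]$, where $c^T\tilde H_l=0$. It changes none of $Z_1,\dots,Z_L$. So a sufficiently small silent move takes a local minimum to a local minimum. It leaves $E_{l+1},\dots,E_L$ unchanged, and it adds $\sigma'(Z_l)\circ(\hat c\,v^TE_{l+1})$ to $E_l$. Here $\hat c$ consists of the first $d_l$ entries of $c$, and $\hat c\ne0$ whenever $c\neq0$.

Let $l\ge2$ and suppose $E_{l+1}\ne0$. By (4), $\operatorname{rank}\tilde H_l\le N-1<d_l+1$, so a non-zero $c$ exists. Since $\sigma'$ has no zero, a small silent move makes $E_l\neq0$. Doing this for $l=L-1,\dots,2$, we reach a local minimum with the same first layer and with $E_2\ne0$.

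Choose $v$ with $r=E_2^Tv\ne0$. By (4), $r\perp\mathbf 1$ and $g_r(u_j)=0$ for all $j$. The row space of $\tilde H_1$ has a basis consisting of $\mathbf 1$ and the rows of at most $N-2$ neurons. Let $j$ be any other neuron. Then there is a vector $c$ with $c^T\tilde H_1=0$ and $c_j=1$.

The gradient of $\mathcal R$ in $u_j$ is $\nabla g_{p_j}(u_j)$, where $p_j$ is the $j$-th row of $W_2^TE_2$. The silent move $t\,vc^T$ replaces $p_j$ by $p_j+tr$. For small $t$, the gradient vanishes along $\mathcal U_j$ both before and after the move. Subtracting shows that the derivative of $g_r$ along $\mathcal U_j$ vanishes at $u_j$.

No neuron is flat under (W1). Hence at least $|J|-(N-2)>q$ neurons of $J$ are singular for $r$, a contradiction. □

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $X$ is regular, and (W1) or (W2) holds. Let all parameters be trained. At every bad local minimum, the first layer has fewer than $M+\Delta$ distinct non-constant neurons. In particular, if $d_1\ge M+\Delta$, every bad local minimum has a constant first-layer neuron or two identical ones.*

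*Proof.* Let $J$ be a set of pairwise distinct non-constant neurons. By Proposition 1 and Lemma 2, it is $M$-diverse. If $|J|\ge M+\Delta$, Proposition 2 shows that the local minimum is global. □

**Remark 2.** For $L=2$, merge identical neurons by adding their outgoing weights, and absorb constant neurons into the output bias. The result is a local minimum of the smaller network, because each small perturbation of it is realized by a small perturbation of the larger one. So every bad local minimum, at any width, arises from a local minimum of width less than $M+\Delta$ by splitting neurons and adding constant neurons.

## 6 NON-EXISTENCE OF A BAD LOCAL MINIMUM AFTER FREEZING

### 6.1 Networks of any depth

The size of $M$ plays no role once weights are frozen. Each frozen neuron that is singular imposes one condition on $r$, and the direction of $r\perp\mathbf 1$ has only $N-2$ degrees of freedom.

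**Lemma 3.** *Suppose that Assumptions 1 and 2 hold and $X$ is regular. For almost every $\xi$, the $m$ frozen neurons form an $(N-2)$-diverse set at every value of the trainable parameters.*

*Proof.* For $r\ne0$, let $B(r)\subset\mathbb R^k$ be the set of values $\kappa(u)$ such that $u\in\mathcal U$ is not flat for $r$, $g_r(u)=0$, and $\nabla g_r(u)\perp\ker D\kappa(u)$.

If $\nabla g_r(u)=0$, then $u$ belongs to the finite set $\Sigma_X(r)$. Otherwise $u$ lies on the smooth hypersurface $\{g_r=0,\ \nabla g_r\ne0\}$, whose tangent space at $u$ contains $\ker D\kappa(u)$. The restriction of $\kappa$ to this hypersurface then has rank $k-1$ at $u$. By Sard's theorem, $B(r)$ has measure zero. It is definable, so $\dim B(r)\le k-1$.

It follows that the definable set

$$\{(r,\xi_1,\dots,\xi_{N-1}):\ r\perp\mathbf 1,\ \|r\|=1,\ \xi_j\in B(r)\text{ for all }j\}$$

has dimension at most $(N-2)+(N-1)(k-1)=(N-1)k-1$. Its projection to $(\mathbb R^k)^{N-1}$ has measure zero. Applying this to every choice of $N-1$ frozen neurons proves part 1 of Definition 3.

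By Sard's theorem again, almost every $\xi_j$ is a regular value of $\kappa$ on each of the finitely many manifolds $P_S\cap\mathcal U$. Then $\mathcal U_j$ is transversal to every $P_S$, and Lemma 2 gives part 2. □

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $X$ is regular. Freeze $m$ first-layer neurons as in Definition 1, and assume one of the following:*

*(a) (W1) holds and $m\ge2N$;*

*(b) (W2) holds and $m\ge2N(d_2+1)$;*

*(c) $\sigma'$ has no zero, $L=2$, $d_Y=1$ and $m\ge N-1$.*

*Then, for almost every $\xi$, the frozen network has no bad local minimum for any differentiable convex loss $\ell$. More precisely, at every local minimum the output minimizes $\ell$ over all of $\mathbb R^{d_Y\times N}$.*

*Proof.* In cases (a) and (b) we have $m\ge N-2+\Delta$, so Lemma 3 and Proposition 2 apply.

In case (c), write $W_2=(a_1,\dots,a_{d_1})$ and suppose that $r=\nabla\ell(Z_2)\ne0$ at a local minimum. Stationarity in the output layer gives $r\perp\mathbf 1$ and $g_r(u_j)=0$. If $a_j\ne0$, stationarity in $u_j$ shows that neuron $j$ is singular for $r$. If $a_j=0$, moving $u_j$ slightly in $\mathcal U_j$ gives another local minimum with the same $r$. So $g_r$ vanishes near $u_j$ on $\mathcal U_j$, and neuron $j$ is again singular. All $m\ge N-1$ frozen neurons are singular, contradicting Lemma 3. □

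**Remark 3.** In cases (a) and (b), the frozen network can still fit every label matrix.

For (a), choose the first layer so that $\tilde H_1$ has maximal rank. Suppose that some $r\ne0$ is orthogonal to its rows. By maximality, $g_r$ vanishes on $\mathcal U_j$ for every neuron $j$ outside a row basis containing $\mathbf 1$. This contradicts Lemma 3. So the rank is $N$ and $Z_2$ is arbitrary. Each later $\tilde H_l$ can then be given rank $N$ in turn.

For (b), Appendix A.2 shows that the output map is open. Its image contains $0$ and is invariant under scaling, so it is the whole space.

The theorem does not come from a hidden random-feature model. If $d_X\ge2$ and one weight per neuron is frozen, all first-layer weight vectors can still become orthogonal to $x_1-x_2$, so the features can lose rank.

The number of frozen weights in (a) and (c) has the right order.

**Proposition 3.** *Let $\sigma=\tanh$, $L=2$, $d_X=d_Y=1$, $N\ge2m+8$ and $d_1\ge m+N$. Freeze the weights of $m$ neurons at any non-zero values. For almost every $X$, there are labels for which the squared loss has a bad local minimum.*

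*Proof.* See Appendix A.3. □

### 6.2 Convergence of gradient flow in 2-layer networks

A loss without bad local minima may still have trajectories that escape to infinity. To exclude them, we freeze the norm and the bias of each neuron and put weight decay on the output weights. The directions of all hidden weight vectors are trained.

**Theorem 3.** *Suppose that Assumption 1 holds, $\sigma'$ has no zero, and $X$ is regular. Let $L=2$, $d_Y=1$ and $d_1\ge N-1$, and freeze every neuron with $\kappa(w,b)=(\|w\|^2,b)$. For almost every $\xi$ there is a constant $C=C(\sigma,X,\xi)$ with the following property. For every $Y$ and every $\lambda>0$, the Riemannian gradient flow of*

$$\tfrac12\|Z_2-Y\|^2+\tfrac\lambda2\|W_2\|^2$$

*converges, from almost every initial point, to a point with $\|Z_2-Y\|\le C\lambda\|Y\|$.*

*Proof.* See Appendix A.4. □

The scale of the initial output weights is arbitrary, and the neurons need not stay near their initial positions. We give no bound on $C$ or on the time of convergence.

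## 7 CONCLUSION AND FUTURE WORK

For the seven standard activations, generic inputs and the stated widths, bad local minima require duplicated or constant neurons. Freezing one number in each of sufficiently many first-layer neurons removes all of them, whatever the labels.

Three questions remain. First, does Theorem 1 hold with a polynomial width? By Remark 1, a proof would need more than a better bound on $M$. Second, can (W2) be replaced by equal widths for non-monotone activations such as GELU? Third, a quantitative form of Lemma 3 would be a step toward running-time bounds in Theorem 3.

## REFERENCES

A. Agrachev and Y. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

Anonymous. Existence of a bad local minimum of neural networks with general smooth activation functions. Manuscript under double-blind review, n.d.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

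T. Ding, D. Li, and R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. *Mathematics of Operations Research*, 2022.

T. Ding, D. Li, and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13:317–327, 2000.

F. He, B. Wang, and D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. arXiv:2003.12236, 2020.

K. Kawaguchi and L. P. Kaelbling. Elimination of all bad local minima in deep learning. *AISTATS*, 2020.

A. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.

T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. *ICML*, 2018.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

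D. Li, T. Ding, and R. Sun. On the benefit of width for neural networks: Disappearance of basins. *SIAM Journal on Optimization*, 2022.

S. Liang, R. Sun, J. D. Lee, and R. Srikant. Adding one neuron can eliminate all bad local minima. *NeurIPS*, 2018.

S. Liang, R. Sun, and R. Srikant. Revisiting landscape analysis in deep neural networks: Eliminating decreasing paths to infinity. *SIAM Journal on Optimization*, 2022.

D. Lim, T. Putterman, R. Walters, H. Maron, and S. Jegelka. The empirical impact of neural parameter symmetries, or lack thereof. *NeurIPS*, 2024.

J.-M. Lion and P. Speissegger. Analytic stratification in the Pfaffian closure of an o-minimal structure. *Duke Mathematical Journal*, 103:215–231, 2000.

S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria, Bologna*, 1984.

Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

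Q. Nguyen and M. Hein. The loss surface of deep and wide neural networks. *ICML*, 2017.

M. Nouiehed and M. Razaviyayn. Learning deep models: Critical points and local openness. arXiv:1803.02968, 2018.

H. Petzka and C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. *JMLR*, 22, 2021.

M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics*, 65:485–492, 1976.

D. Soudry and Y. Carmon. No bad local minima: Data independent training error guarantees for multilayer neural networks. arXiv:1605.08361, 2016.

P. Speissegger. The Pfaffian closure of an o-minimal structure. *Journal für die reine und angewandte Mathematik*, 508:189–211, 1999.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 20, 2019.

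X.-H. Yu and G.-A. Chen. On the local minima free condition of backpropagation learning. *IEEE Transactions on Neural Networks*, 6:1300–1303, 1995.

## A APPENDIX

### A.1 Completion of the proof of Lemma 1

**GELU satisfies Assumption 1.** We adapt the method of Ax (1971), using the notation and facts (D1)–(D3) of Appendix B.1. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Then $\sigma=z\Phi$ and $\sigma'=\Phi+z\varphi$. Write $\Phi_i=\Phi(z_i)$ and $\varphi_i=\varphi(z_i)$.

The hypothesis implies that $\varphi_i$ lies in $K=\mathbb C(z_1,\dots,z_n,\Phi_1,\dots,\Phi_n)$ whenever $z_i$ is not constant. Discard each $z_i$ that is constant or equal to plus or minus an earlier one. This does not change $K$. Suppose, for a contradiction, that $n\ge1$ functions remain. Their squares are distinct. Number them so that $z_1,\dots,z_p$ is a transcendence basis of $\mathbb C(z)$. Then $K$ has transcendence degree at most $p+n$.

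Define

$$\omega_i=\frac{\mathrm d\varphi_i}{\varphi_i}+z_i\,\mathrm dz_i,\qquad \eta_i=\mathrm d\Phi_i-\varphi_i\,\mathrm dz_i-\Phi_i\,\omega_i.$$

Direct calculation gives

$$\iota\omega_i=\iota\eta_i=0,\qquad \mathrm d\omega_i=0,\qquad \mathrm d\eta_i=\omega_i\wedge\eta_i.$$

So (D2) applies to all these forms. They lie in the span of $\mathrm dK$, which has dimension at most $p+n$. They also lie in the kernel of $\iota$, and $\iota\,\mathrm dz_1\ne0$. Hence the $p+n$ forms $\omega_1,\dots,\omega_p,\eta_1,\dots,\eta_n$ are dependent over $\mathcal M$, and therefore over $\mathbb C$.

The forms $\omega_1,\dots,\omega_p$ are independent over $\mathbb C$. Indeed, by (D3), a relation $\sum_{i\le p} e_i\omega_i=0$ makes $\sum_{i\le p} e_iz_i^2$ constant. So the $\eta_i$ are dependent modulo $\mathcal W=\operatorname{span}_{\mathbb C}(\omega_1,\dots,\omega_n)$. After renumbering, take a shortest relation

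$$\sum_{i=1}^k c_i\eta_i=\omega\in\mathcal W,\qquad c_i\in\mathbb C\setminus\{0\}. \tag{5}$$

Apply $\mathrm d$ and eliminate $\eta_1$:

$$0=\omega_1\wedge\omega+\sum_{i=2}^kc_i(\omega_i-\omega_1)\wedge\eta_i.$$

By minimality and (D2), a basis of $\mathcal W$ together with $\eta_2,\dots,\eta_k$ is independent over $\mathcal M$. Hence $\omega_i=\omega_1$ for $i\le k$, and $\omega_1\wedge\omega=0$. By (D3), $\omega_1\ne0$, so $\omega=c\,\omega_1$ with $c\in\mathbb C$. Also by (D3), each $\gamma_i=z_i^2-z_1^2$, $i\le k$, is constant. These constants are distinct, and $\gamma_1=0$.

Put $y=(c+\sum_{i\le k}c_i\Phi_i)/\varphi_1$. Dividing (5) by $\varphi_1$ gives

$$\mathrm dy=yz_1\,\mathrm dz_1+\sum_{i\le k}c_ie^{-\gamma_i/2}\,\mathrm dz_i.$$

Since $z_i\,\mathrm dz_i=z_1\,\mathrm dz_1$, this is a multiple of $\mathrm dz_1$. By (D1), $y$ is algebraic over $\mathbb C(z_1)$. Near a suitable point, use $\zeta=z_1^2$ as the variable. For suitable branches,

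$$c+\sum_{i\le k}c_i\,\Phi\big(\sqrt{\zeta+\gamma_i}\big)=y(\zeta)\,\frac{e^{-\zeta/2}}{\sqrt{2\pi}}.$$

Continue this identity along a loop that avoids the singularities of $y$, winds once around $0$, and has winding number zero around the other points $-\gamma_i$. Only the first square root changes sign, and $y$ becomes another branch $\tilde y$. Subtracting the two identities gives

$$c_1\,\frac{2\Phi(z_1)-1}{\varphi(z_1)}=y-\tilde y.$$

The right side is algebraic in $z_1$. The left side is an entire function of $z_1$ that grows faster than every polynomial on the real axis. This is a contradiction.

**Assumption 2.** It holds vacuously for tanh, sigmoid and SoftPlus. The other four activations have the form $\sigma(z)=zG(z)$, where $G>0$ and $\psi=G'/G$ is positive and non-increasing. For SiLU, Swish and GELU, this is the log-concavity of the logistic and normal distribution functions. For Mish,

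$$\psi=\frac{4}{(s+1)(s+1/s)},\qquad s=1+e^z>1,$$

which decreases in $z$. A zero of $\sigma'=G\,(1+z\psi)$ must be negative. At such a zero, $\sigma''=G\,(\psi+z\psi')>0$. □

### A.2 Proof of Proposition 2 under (W2)

A map is *open at* $\theta$ if the image of every neighborhood of $\theta$ is a neighborhood of the image of $\theta$. To prove this, it suffices to prove openness at points arbitrarily close to $\theta$ that have the same image.

We show that the map from the parameters to $Z_L$ is open at every point whose first layer contains the required set $J$. At a local minimum, $Z_L$ is then a local minimizer of the convex function $\ell$, and hence a global one.

We need a variant of the second-order open mapping theorem (Agrachev & Sachkov, 2004, Chapter 20).

**Lemma 4.** *Let $F$ be a $C^2$ map from a neighborhood of $\theta_0\in\mathbb R^P$ to $\mathbb R^n$, with $P>n$. Suppose that, for every $e\ne0$ with $DF(\theta_0)^Te=0$, the Hessian of $\langle e,F\rangle$ at $\theta_0$ has more than $n$ negative eigenvalues. Then $F$ is open at $\theta_0$.*

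*Proof.* By compactness there are $c>0$ and $\rho_0\in(0,1]$ with the following property. For $\|e\|=1$ and $\|\theta-\theta_0\|\le\rho_0$, either $\|DF(\theta)^Te\|>c$, or the Hessian of $\langle e,F\rangle$ at $\theta$ has at least $n+1$ eigenvalues below $-c$.

Let $0<\rho\le\rho_0$ and $\|y-F(\theta_0)\|<c\rho^2/2$. On the closed ball of radius $\rho$ about $\theta_0$, the function

$$\|F(\theta)-y\|+\tfrac c2\|\theta-\theta_0\|^2$$

attains its minimum at an interior point $\theta$. Suppose $F(\theta)\ne y$, and let $e$ be the unit vector along $F(\theta)-y$. Stationarity gives $\|DF(\theta)^Te\|\le c$, so the second alternative holds. Since $\ker DF(\theta)$ has codimension at most $n$, it contains a unit vector $h$ with $\langle e,D^2F(\theta)[h,h]\rangle<-c$. The second derivative of the minimized function along $h$ is then negative, a contradiction. Hence $F(\theta)=y$. □

**Step 1: the map $F:(u_1,\dots,u_{d_1},W_2,b_2)\mapsto Z_2$ is open at the given point.** Put $n=Nd_2$. Choose a basis of the row space of $\tilde H_1$ consisting of $\mathbf 1$ and the rows of at most $N-1$ neurons. Let $J'$ be the set of neurons of $J$ outside this basis. Then $|J'|\ge q+2n+1$. Silent moves perturb the outgoing weight vectors $v_j\in\mathbb R^{d_2}$, $j\in J'$, arbitrarily without changing $Z_2$. So we may assume that these vectors avoid any given null set.

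Let $T_j\subset\mathbb R^N$ be the image of the derivative of $u\mapsto(\sigma(z_i(u)))_i$ along $\mathcal U_j$ at $u_j$. For a non-zero $E\in\mathbb R^{d_2\times N}$, define

$$V_j(E)=\begin{cases}\{v:E^Tv\perp T_j\}&\text{if }ET_j\ne0,\\ \{v:E^Tv=0\}&\text{if }ET_j=0.\end{cases}$$

This is always a proper subspace of $\mathbb R^{d_2}$. For any $n$ indices in $J'$, the semialgebraic set of tuples $(E,(v_j))$ with $\|E\|=1$ and $v_j\in V_j(E)$ has dimension at most $(n-1)+n(d_2-1)<nd_2$. We may therefore assume that, for every $E\ne0$, at most $n-1$ indices $j\in J'$ satisfy $v_j\in V_j(E)$.

Let $E\ne0$ be orthogonal to the image of $DF$. Then $E\tilde H_1^T=0$, and $p_j=E^Tv_j$ is orthogonal to $T_j$ for every $j$. If $v_j\notin V_j(E)$, this forces $ET_j=0$ and $p_j\neq0$. There are at least $q+n+2$ such indices in $J'$.

Choose $r$ in the row space of $E$ whose support is the set of all non-zero columns of $E$. Then $r\perp\mathbf 1$. For each of the indices just found, $g_r$ and its derivative along $\mathcal U_j$ vanish at $u_j$. At most $q$ of these neurons are singular for $r$, so more than $n$ are flat for $r$. Each of these is also flat for its own $p_j$, which is non-zero and orthogonal to $\mathbf 1$.

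As a function of the first layer,

$$\langle E,F\rangle=\sum_jg_{p_j}(u_j).$$

Its Hessian is block diagonal. At a flat neuron the full gradient of $g_{p_j}$ vanishes, so its block is the restriction of the ambient Hessian to the tangent space of $\mathcal U_j$. By part 2 of Definition 3, more than $n$ blocks have a negative direction. Lemma 4, applied in local coordinates, shows that $F$ is open at this point.

**Step 2: for $2\le l\le L-1$, the map $(Z_l,W_{l+1},b_{l+1})\mapsto Z_{l+1}$ is open everywhere.** By Assumption 2, a small change of $Z_l$ raises every entry of $H_l$ by the same small $\delta>0$. Subtracting $\delta W_{l+1}\mathbf 1$ from $b_{l+1}$ restores $Z_{l+1}$. Now no entry of $Z_l$ is a zero of $\sigma'$, so $H_l$ can be perturbed freely.

By (W2), there is a matrix $A\in\mathbb R^{d_l\times N}$ of rank $N$ with $W_{l+1}A=0$. Replacing $H_l$ by $H_l+tA$ leaves $Z_{l+1}$ unchanged, and gives rank $N$ for all small $t\ne0$. At such a point, $Z_{l+1}$ is a surjective affine function of $W_{l+1}$, so the map is open.

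Composing Steps 1 and 2 completes the proof. □

### A.3 Proof of Proposition 3

We follow the construction of Ding et al. (2022) and Anonymous (n.d.). Give the $j$-th frozen neuron the bias $-j\xi_j$, and put $f_{j,s}(x)=\sigma^{(s)}(\xi_j(x-j))$ for $s=0,1,2$. These $3m$ functions, together with

$$1,\ \sigma,\ \sigma',\ x\sigma',\ x\sigma'',\ \sigma'',\ x^2\sigma'', \tag{6}$$

are linearly independent. Indeed, only $f_{j,0},f_{j,1},f_{j,2}$ have poles on the line $\operatorname{Re}x=j$, and these have orders $1,2,3$. So their coefficients vanish in any relation. At the infinitely many poles on $\operatorname{Re}x=0$, the polynomial coefficients of $\sigma''$, $\sigma'$ and $\sigma$ must then vanish in turn.

By analyticity, for almost every $X$, any $2m+8$ of these functions have independent vectors of values on $X$. We can therefore choose $r$ orthogonal to all $f_{j,0}$ and $f_{j,1}$ and to the first five functions in (6), and with inner product $1$ with the last two. A generic such $r$ also satisfies $a_j:=\langle r,f_{j,2}\rangle\ne0$ for all $j\le m$.

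Use these $a_j$ as the output weights of the frozen neurons. Put every free neuron at $u=(1,0)$ with output weight $a_j=1$. At each neuron, $g_r$ and its derivative along $\mathcal U_j$ vanish, and the Hessian of $a_jg_r$ along $\mathcal U_j$ is positive definite.

Set $Y=Z_2-r$ and $\mathcal R=\|Z_2-Y\|^2$. For nearby parameters, marked by a hat,

$$\hat{\mathcal R}-\mathcal R\ge2\langle r,\hat Z_2-Z_2\rangle=2\sum_j\hat a_j\,g_r(\hat u_j)\ge0.$$

This is a local minimum with loss $\|r\|^2>0$. It is bad because $N$ steep free neurons can interpolate any labels on distinct inputs. □

### A.4 Proof of Theorem 3

Write $W_2=a$, and let $\nabla_j$ denote the gradient along the sphere $\mathcal U_j$. By Lemma 3, no non-zero $r\perp\mathbf 1$ makes all $d_1\ge N-1$ neurons singular. No neuron is flat, and the spheres are compact. Hence there is $c_0>0$ such that

$$\sum_j\Big(g_r(u_j)^2+\|\nabla_jg_r(u_j)\|^2\Big)\ge c_0\|r\|^2\qquad\text{for all }r\perp\mathbf 1\text{ and }u_j\in\mathcal U_j. \tag{7}$$

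The objective is analytic and has compact sublevel sets. Every trajectory therefore converges to a critical point (Łojasiewicz, 1984). The initial points whose limit has a negative Hessian eigenvalue form a null set, by the stable manifold argument of Lee et al. (2019) applied to the time-one map. It remains to consider a critical point with positive semidefinite Hessian.

Put $r=Z_2-Y$. Stationarity gives

$$r\perp\mathbf 1,\qquad g_r(u_j)=-\lambda a_j,\qquad a_j\nabla_jg_r(u_j)=0.$$

If $a_j=0$, the $(u_j,u_j)$ block of the Hessian is zero and the $(a_j,u_j)$ block is $\nabla_jg_r(u_j)$. Semidefiniteness forces the latter to vanish. So $\nabla_jg_r(u_j)=0$ for every $j$, and (7) gives $c_0\|r\|^2\le\lambda^2\|a\|^2$. Moreover,

$$\lambda\|a\|^2=-\sum_ja_jg_r(u_j)=-\langle r,Z_2\rangle=-\|r\|^2-\langle r,Y\rangle\le\|r\|\,\|Y\|.$$

Together these give $\|r\|\le\lambda\|Y\|/c_0$. □

## B BACKGROUND

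### B.1 Differential algebra

Let $\mathcal M$ be the field of germs of meromorphic functions at a point of $\mathbb R$, with the usual derivative $f\mapsto f'$.

**Theorem 4 (Ax, 1971).** *If the analytic germs $y_1,\dots,y_n$, $n\geq 1$, are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

**Corollary 1.** *If $y_1,\dots,y_n$ are analytic and every $e^{y_i}$ is algebraic over $\mathbb C(y_1,\dots,y_n)$, then all $y_i$ are constant.*

*Proof.* Otherwise take a maximal subfamily that is independent over $\mathbb Q$ modulo constants. It has $p\ge1$ members and generates $\mathbb C(y)$. So $\mathbb C(y,e^y)$ has transcendence degree at most $p$, contradicting Theorem 4. □

Let $\mathrm d$ be the universal $\mathbb C$-linear derivation from $\mathcal M$ to its space of Kähler differentials, extended to exterior powers. It obeys the chain rule for algebraic relations only. Let $\iota$ be the contraction defined by $\iota(\mathrm df)=f'$.

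- **(D1)** Elements of $\mathcal M$ are algebraically independent over $\mathbb C$ if and only if their differentials are linearly independent over $\mathcal M$.
- **(D2)** Suppose that 1-forms $\omega_i$ satisfy $\iota\omega_i=0$ and $\iota\,\mathrm d\omega_i=0$. If they are dependent over $\mathcal M$, they are dependent over $\mathbb C$.
- **(D3)** If $\sum_ic_i\,\mathrm df_i/f_i+\mathrm dy=0$ with $c_i\in\mathbb C$, then $y$ is constant.

Fact (D1) is standard in characteristic zero. For (D2), note that $\iota\,\mathrm d(f\omega_i)=f'\omega_i$, and apply $\iota\,\mathrm d$ to a shortest relation with one coefficient equal to $1$. Fact (D3) is in Ax (1971) and Rosenlicht (1976) for $c_i$ independent over $\mathbb Q$. The general case follows by expressing the $c_i$ in a basis of the group that they generate.

### B.2 Definable sets

The Pfaffian closure of the real field is o-minimal (Speissegger, 1999) and has analytic cell decomposition (Lion & Speissegger, 2000). It contains $\exp$, $\log$ and $\Phi$. We use the following standard consequences (van den Dries, 1998).

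- **(O1)** Sets described by first-order formulas in definable functions are definable. A definable family of non-empty sets has a definable selection.
- **(O2)** A definable map on a set with non-empty interior is analytic on some open box in that set. An infinite definable subset of $\mathbb R$ contains an interval.
- **(O3)** For a definable subset of $\mathbb R^n$, having measure zero, empty interior and dimension less than $n$ are equivalent. Projections do not increase dimension. A definable family with base of dimension $p$ and fibers of dimension at most $q$ has dimension at most $p+q$, with equality if all fibers have dimension $q$.
- **(O4)** The finite members of a definable family have bounded cardinality.
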